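# Implicit Functions Computed by an Extended Newton-type Method: Sharp Estimates along Paths and for Convex Graphs in Finitely Many Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in f(p,x)+F(x)$ in Banach spaces. Here $F$ has closed graph, $f$ is Lipschitz in $p$, $D_xf$ is Lipschitz in $(p,x)$, and the inverse of the linearization at a reference solution is Lipschitz-like but possibly multivalued. The extended Newton-type method accepts any Newton step whose length is within a factor $\eta$ of the infimum. We ask how regular its limit can be made, as a function of the parameter and the starting point, by choosing the steps well.

Let $1<\eta\le2$. Along every 1-Lipschitz path of data near the reference solution, one can achieve the $L^1$ modulus of continuity $C(\eta-1)^{-1}h\log\log(1/h)$. This order is optimal in both $h$ and $\eta$, even for problems in the plane whose solution set does not depend on $p$. If $x$ ranges over Euclidean $\mathbb R^n$ and $F$ has convex graph, the limit can be made locally Lipschitz with constant $C(\eta-1)^{-1/2}$. This order is also optimal.

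**Key–Words:** Parametric generalized equations, Extended Newton-type method, Lipschitz-like mappings, Implicit functions, Bounded variation.

**AMS(MOS) Subject Classifications:** 49J53, 47H04, 65K10.

## 1 Introduction

This paper deals with the parametric generalized equation
$$0\in f(p,x)+F(x),\tag{1}$$
where $P,X,Y$ are real Banach spaces, $f:P\times X\to Y$ is differentiable in $x$, and $F:X\rightrightarrows Y$ has closed graph. We write $S(p)$ for its solution set. The Newton steps available at $x$ form the set
$$\mathcal D_p(x)=\{d\in X:0\in f(p,x)+D_xf(p,x)d+F(x+d)\}.$$
Rashid [10] studied the following rule for selecting among them.

**Algorithm 1 (Extended Newton-type method)**

*Step 1.* Fix $\eta\ge1$ and $u\in X$. Let $x_0=u$ and $k=0$.

*Step 2.* Stop if $0\in\mathcal D_p(x_k)$.

*Step 3.* Take any $d_k\in\mathcal D_p(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D_p(x_k))$.

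*Step 4.* Put $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

The convergence theorem of [10] assumes that the inverse of the linearization has a single-valued Lipschitz localization. The limit is then the value at $p$ of a Lipschitz implicit function, whatever is chosen in Step 3. For convergence, single-valuedness is unnecessary, as shown by Rashid, Yu, Li and Wu [11]. Without it, however, the limit depends on the choices. This leads to our question: *how regular an implicit function can Algorithm 1 compute when solutions are not unique, and how does the answer depend on $\eta$?*

Under strong regularity, Dontchev and Rockafellar [6] proved that the whole Newton sequence is a Lipschitz function of $(p,u)$. Under metric regularity, Aragón Artacho et al. [1] obtained Lipschitz-like estimates for the set of all convergent Newton sequences. Those estimates compare two data at a time and do not involve the length restriction in Step 3. For smooth underdetermined equations, the limit of the least-norm iteration is smooth in the starting point; see Beyn [3], and [4, 13] for related retractions.

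Selections have also been studied independently of any algorithm. Dontchev [5] obtained continuous calm selections under convexity. Hermes [7] showed that Lipschitz mappings of one real variable with compact values in $\mathbb R^n$ have Lipschitz selections. We know of no earlier result on the best regularity attainable under Step 3 for a general $F$.

We work under Assumption 3 below and take $1<\eta\le2$. Our main result, Theorem 10, gives the mean modulus of continuity $C(\eta-1)^{-1}h\log\log(1/h)$ along 1-Lipschitz paths of data near a solution. It needs neither convexity nor compactness. Theorem 11 and Corollary 12 show that it is sharp. In that example $S$ is constant, so the loss of bounded variation is caused by the method itself. When $X$ is Euclidean $\mathbb R^n$ and $\operatorname{gph}F$ is convex, Theorem 14 recovers a single-valued Lipschitz sequence, as in [6], without uniqueness of solutions. This fails for $\eta=1$.

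Section 2 fixes the notation and proves the basic estimates. Section 3 contains the main results, and Section 4 summarizes them.

## 2 Notations and Preliminary results

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\mathbb B_r=\mathbb B_r(0)$. The products $P\times X$ and $X\times Y$ carry the maximum norm. For a sequence $\xi=(x_k)$ we put $\|\xi\|_\infty=\sup_k\|x_k\|$.

**Definition 1** *A mapping $\Gamma:Y\rightrightarrows X$ is Lipschitz-like on $V$ relative to $U$ with constant $L$ if, for all $y,y'\in V$ and $x\in\Gamma(y)\cap U$, some $x'\in\Gamma(y')$ satisfies $\|x-x'\|\le L\|y-y'\|$.*

**Definition 2** *The mean modulus of continuity of a strongly measurable function $s$ on an interval $I$ is*
$$\omega_I(s,h)=\int_{I\cap(I-h)}\|s(t+h)-s(t)\|\,dt,\qquad h>0.$$

If $s$ has finite total variation $\operatorname{Var}s$, then $\omega_I(s,h)\le h\operatorname{Var}s$.

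Fix $\bar x\in S(\bar p)$ and put $\bar G(x)=f(\bar p,\bar x)+D_xf(\bar p,\bar x)(x-\bar x)+F(x)$.

**Assumption 3** *There are $a>0$ and $L\ge1$ such that $\bar G^{-1}$ is Lipschitz-like on $\mathbb B_a$ relative to $\mathbb B_a(\bar x)$ with constant $L$, and on $\mathbb B_a(\bar p)\times\mathbb B_a(\bar x)$,*
$$\|f(p,x)-f(p',x)\|\le L\|p-p'\|,$$
$$\|D_xf(p,x)-D_xf(p',x')\|\le L(\|p-p'\|+\|x-x'\|).$$

This assumption is in force throughout. Lipschitz dependence of $D_xf$ on $p$ is also used in [6], whereas [10] asks only for continuity. Except in the examples, we translate so that $(\bar p,\bar x)=(0,0)$. Define
$$\varphi(p,x)=f(p,x)-f(0,0)-D_xf(0,0)x,$$
$$Z_{p,z}(w)=\varphi(p,z)+D_x\varphi(p,z)(w-z),$$
$$A(p,z)=z+\mathcal D_p(z)=\{w:-Z_{p,z}(w)\in\bar G(w)\},$$
$$\rho(p,z)=\operatorname{dist}(z,A(p,z)).$$
The sets $A(p,z)$ are closed. The next lemma is a standard Lyusternik–Graves estimate (cf. [1, 11]).

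**Lemma 4** *Let $K=4L^2$. There is $b\in(0,1/(12L^2)]$, depending only on $a$ and $L$, such that the following hold for $p,p',z,z'\in\mathbb B_b$ and $w\in A(p,z)\cap\mathbb B_b$:*

(i) *some $w'\in A(p',z')$ satisfies $\|w'-w\|\le K\|p-p'\|+\frac12\|z-z'\|$;*

(ii) *$\rho(p,w)\le K\|w-z\|^2$.*

*Moreover, $\rho$ is finite on $\mathbb B_b\times\mathbb B_b$, and there*

(iii) *$|\rho(p,z)-\rho(p',z')|\le K\|p-p'\|+2\|z-z'\|$.*

**Proof:** Let $p,p',z,z',w\in\mathbb B_{b_0}$, where $b_0\le1/(12L^2)$ is small, and let $w\in A(p,z)$. Put $Z=Z_{p',z'}$ and $y=Z(w)-Z_{p,z}(w)$. Taylor's formula gives
$$\|y\|\le2L\|p-p'\|+L\big(\|w-z\|+\tfrac12\|z-z'\|\big)\|z-z'\|.\tag{2}$$
The affine map $Z$ has Lipschitz constant at most $2Lb_0\le1/(2L)$. Starting from $w_0=w\in\bar G^{-1}(y-Z(w_0))$, choose successively
$$w_{i+1}\in\bar G^{-1}(-Z(w_i)),\qquad\|w_{i+1}-w_i\|\le2^{-i}L\|y\|.$$
All points and right-hand sides involved have norm at most a constant, depending on $L$, times $b_0$. Assumption 3 therefore permits these choices when $b_0$ is small. The limit $w'$ belongs to $A(p',z')$, and $\|w'-w\|\le2L\|y\|$. Now (2) gives (i) on $\mathbb B_{b_0}$. The case $p'=p$, $z'=w$ gives (ii).

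Since $0\in A(0,0)$, (i) yields $\rho(p,z)\le K\|p\|+\frac32\|z\|$. Put $b=b_0/(K+3)$. For $p,z\in\mathbb B_b$, the points of $A(p,z)$ that are almost nearest to $z$ lie in $\mathbb B_{b_0}$. Applying (i) to them proves (iii). ∎

**Definition 5** *An $\eta$-sequence for the datum $q=(p,u)$ is a sequence $\xi=(x_k)$ such that*
$$x_0=u,\qquad x_{k+1}\in A(p,x_k),\qquad\|x_{k+1}-x_k\|\le\eta\rho_k,$$
*where $\rho_k=\rho(p,x_k)$.*

These are the runs of Algorithm 1, a run that stops being continued as a constant sequence. We put
$$\delta_0=b/(13K),\qquad Q=\mathbb B_{\delta_0}(\bar p)\times\mathbb B_{\delta_0}(\bar x).$$

**Lemma 6** *Let $q\in Q$ and $1\le\eta\le2$. Every finite or infinite $\eta$-sequence for $q$ stays in $\mathbb B_b$ and satisfies*
$$\rho_{k+1}\le4K\rho_k^2\le\tfrac12\rho_k,\qquad\sup_{k\ge n}\|x_k-x_n\|\le4\rho_n.\tag{3}$$
*Every infinite one converges to a point of $S(p)$.*

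**Proof:** Lemma 4(iii) gives $\rho_0\le3K\delta_0$. Hence $4K\rho_0\le Kb\le\frac12$ and $\|u\|+4\rho_0\le b$. Induction using Lemma 4(ii) proves (3) and keeps the iterates in $\mathbb B_b$. The limit solves (1) because $\operatorname{gph}F$ is closed. ∎

For the convex case we also need the Steiner point [2, Section 9.4].

**Lemma 7** *There is a map that assigns to each nonempty compact convex subset of $\mathbb R^n$ one of its points, and is Lipschitz with constant $n$ for the Hausdorff distance.*

## 3 Regularity analysis of the computed implicit functions

In the upper estimates we take $1<\eta\le2$ and put
$$\theta=(\eta-1)/2,\qquad B=14K.$$
The *slack* of step $k$ of an $\eta$-sequence is
$$\sigma_k=\eta\rho_k-\|x_{k+1}-x_k\|.$$
We call the step *fresh* if $\sigma_k\ge\theta\rho_k$, that is, if its length is at most $(1+\theta)\rho_k$. By Lemma 6, a finite $\eta$-sequence for a datum in $Q$ can be continued indefinitely by fresh steps. An $\eta$-sequence is called *$r$-stable* if
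$$\sigma_k\ge\min\{\theta\rho_k,\,2Br\}\quad\text{for all }k.$$

We first transport a sequence to a nearby datum, in the manner of [1], while keeping account of the slack.

**Lemma 8** *Let $q,q'\in Q$ with $\|q-q'\|\le\tau$, and let $n\ge0$. Suppose that $\xi$ is an $\eta$-sequence for $q$ with $\sigma_k\ge B\tau$ for $k<n$. Then there is an $\eta$-sequence $\xi'$ for $q'$ such that*

(a) *$\sigma'_k\ge\sigma_k-B\tau$ for $k<n$, and all steps $k\ge n$ are fresh;*

(b) *$|\rho_k'-\rho_k|\le B\tau$ for $k\le n$;*

(c) *$\|\xi'-\xi\|_\infty\le8\rho_n+2B\tau$.*

**Proof:** Suppose that a finite $\eta$-sequence $x_0',\dots,x_k'$ has been found with $\|x_k'-x_k\|\le2K\tau$. This holds for $k=0$. Lemma 4(iii) gives $|\rho_k'-\rho_k|\le5K\tau$. If $k<n$, Lemma 4(i) supplies $x'_{k+1}\in A(p',x_k')$ with $\|x'_{k+1}-x_{k+1}\|\le2K\tau$. Then
$$\sigma'_k\ge\sigma_k-10K\tau-4K\tau\ge0,$$
so the new step is admissible. From index $n$ onward, use fresh steps. By (3),
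$$\|\xi'-\xi\|_\infty\le2K\tau+4\rho_n+4\rho_n'\le8\rho_n+22K\tau.\qquad∎$$

The next lemma is the key to the double logarithm. Because convergence is quadratic, only one Newton step needs attention between the scales $r$ and $r^2/\theta$. We renew that step only when its slack is nearly exhausted, a device familiar from hysteresis switching [8].

**Lemma 9** *Let $r>0$ and $\tau=r^2/\theta$, and suppose that $N=r/\tau$ is an integer with $N\ge2$. Let $q^0,\dots,q^{N-1}\in Q$ satisfy $\|q^{i+1}-q^i\|\le\tau$, and let $\xi^0$ be $r$-stable for $q^0$. Then there are $\tau$-stable sequences $\xi^i$ for $q^i$, $1\le i<N$, with*
$$\sum_{i=0}^{N-2}\|\xi^{i+1}-\xi^i\|_\infty\le C_1r/\theta,$$
*where $C_1$ depends only on $L$.*

**Proof:** Let $n$ be the first index with $\theta\rho^0_n<2Br$. Then $\sigma_k^0\ge2Br$ for $k<n$. We obtain $\xi^{i+1}$ from $\xi^i$ by Lemma 8. We use the index $n+1$ if $\sigma_n^i\ge3B\tau$, and the index $n$ otherwise. In the second case we call $i$ a *renewal*.

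For $k<n$ we have
$$\sigma_k^i\ge2Br-iB\tau\ge Br\ge2B\tau,$$
so Lemma 8 always applies. Step $n$ of $\xi^{i+1}$ is fresh or has slack at least $2B\tau$, and all later steps are fresh. Thus $\xi^{i+1}$ is $\tau$-stable.

Lemma 8(b) and (3) give
$$\rho_n^i\le3Br/\theta,\qquad\rho^i_{n+1}\le36KB^2\tau/\theta.\tag{4}$$
By Lemma 8(c), the indices that are not renewals contribute at most $(288KB^2+2B)r/\theta$ to the sum. A renewal $i$ contributes at most $8\rho_n^i+2B\tau$.

Let $l<i$ be consecutive renewals. Step $n$ of $\xi^{l+1}$ is fresh, so
$$3B\tau>\sigma_n^i\ge\theta\rho_n^{l+1}-(i-l-1)B\tau\ge\theta\rho_n^i-2(i-l-1)B\tau.$$
Hence $\rho_n^i\le3B(i-l)\tau/\theta$. These bounds telescope, and (4) covers the first renewal. The sum of $\rho_n^i$ over all renewals is therefore at most $6Br/\theta$, which proves the lemma. ∎

We can now state the main result.

**Theorem 10** *Let Assumption 3 hold, let $1<\eta\le2$, and let $q=(p,u):[0,1)\to Q$ be 1-Lipschitz. One can choose an $\eta$-sequence $\xi(t)$ for each $q(t)$ so that $\xi:[0,1)\to\ell^\infty(X)$ is a uniform limit of step functions and*
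$$\omega_{[0,1)}(\xi,h)\le\frac{C}{\eta-1}\,h\log\log\frac1h,\qquad0<h\le\frac1{16}.\tag{5}$$
*The constant $C$ depends only on $L$. The limit $s(t)\in S(p(t))$ of the sequence $\xi(t)$ satisfies the same estimate.*

**Proof:** Decreasing $\eta-1$ by a factor of at most two, we may assume that $1/\theta$ is an integer. Put $r_j=\theta\,2^{-2^j}$ for $j\ge0$. Then $r_{j+1}=r_j^2/\theta$, and both $1/r_0$ and $r_j/r_{j+1}\ge2$ are integers.

We construct step functions $\xi_j$ whose value on $[ir_j,(i+1)r_j)$ is an $r_j$-stable sequence for $q(ir_j)$. For $\xi_0$, take sequences with all steps fresh. They lie in $\mathbb B_b$, so $\operatorname{Var}\xi_0\le2b/r_0\le2/\theta$.

Given $\xi_j$, apply Lemma 9 in each of its $1/r_j$ intervals, keeping the value at the left endpoint. This defines $\xi_{j+1}$. Each interval acquires interior variation at most $C_1r_j/\theta$, and the jump at its right endpoint grows by at most the same amount. Hence
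$$\sup_t\|\xi_{j+1}(t)-\xi_j(t)\|_\infty\le C_12^{-2^j},\qquad\operatorname{Var}\xi_j\le\frac{2+2C_1j}{\theta}.$$

Thus $\xi_j$ converges uniformly to a function $\xi$, with error at most $2C_12^{-2^j}$. Since $\operatorname{gph}F$ is closed and $f$, $D_xf$, $\rho$ and $q$ are continuous, $\xi(t)$ is an $\eta$-sequence for $q(t)$. For every $j$,
$$\omega_{[0,1)}(\xi,h)\le\frac{(2+2C_1j)h}{\theta}+4C_12^{-2^j}.$$
The choice $j=\lceil\log_2\log_2(1/h)\rceil$ gives (5). Finally, $\|s(t)-s(t')\|\le\|\xi(t)-\xi(t')\|_\infty$. ∎

For $\eta>2$ one can use the sequences constructed for $\eta=2$. We next show that the double logarithm cannot be removed for any $\eta$.

**Theorem 11** *Let $P=\mathbb R$, $X=\mathbb R^2$ and $Y=\mathbb R^4$, with Euclidean norms, and let*
$$f(p,(v,z))=(v+v^3,\ p,\ -v^2,\ z).$$
*There are points $u_l\to\bar x$ in $X$ and, for each $\nu\in(0,1]$, a closed set $\Omega_\nu\subset Y$ such that the following hold for $F\equiv-\Omega_\nu$.*

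(a) *Assumption 3 holds at $(0,\bar x)$ with constants independent of $\nu$, and $S(p)$ does not depend on $p$.*

(b) *Let $\eta\ge1$ satisfy $\eta(1-\nu)<1+\nu$. Fix $l$ and a bounded interval $I$ of positive length. If $s:I\to X$ is measurable and each $s(p)$ is the limit of an $\eta$-sequence for $(p,u_l)$, then*
$$\liminf_{h\downarrow0}\frac{\omega_I(s,h)}{h\log\log(1/h)}\ge\frac{|I|}{14\nu}.$$

**Proof:** Define
$$v_0=\frac1{10},\qquad v_{k+1}=\frac{2v_k^3}{1+3v_k^2},\qquad\alpha_{k+1}=v_k^2-2v_kv_{k+1}.$$
Then $v_k^3\le v_{k+1}\le2v_k^3$ and $v_k^2/2\le\alpha_{k+1}\le v_k^2$. It follows that, for $k\ge1$,
$$\alpha_{k+1}\le\alpha_k/4,\qquad\alpha_k\ge10^{-3^k},\qquad v_k+\alpha_{k+1}=o(\alpha_k).\tag{6}$$
If two finite sign sequences of equal length, or two infinite ones, first differ at index $i$, then
$$\Big|\sum_k(\varepsilon_k-\varepsilon_k')\alpha_k\Big|\ge\frac43\alpha_i\ge\sum_{k:\,\varepsilon_k\ne\varepsilon_k'}\alpha_k.\tag{7}$$

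Let $\psi$ be the 6-periodic continuous function that equals $1$ on $[0,1]$, equals $-1$ on $[3,4]$, and is affine on $[1,3]$ and $[4,6]$. Put
$$\psi_k(p)=\nu\alpha_k\,\psi\big(p/(\nu\alpha_k)\big).$$
For a sign sequence $\varepsilon=(\varepsilon_i)_{i\ge1}$, set
$$\gamma_\varepsilon(p,\alpha_k)=\sum_{i<k}\varepsilon_i\alpha_i+\psi_k(p),\qquad\gamma_\varepsilon(p,0)=\sum_{i\ge1}\varepsilon_i\alpha_i.$$
Extend $\gamma_\varepsilon(p,\cdot)$ affinely to each $[\alpha_{k+1},\alpha_k]$, and by its endpoint values outside $[0,\alpha_1]$. The resulting function is 1-Lipschitz in $p$. It is 3-Lipschitz in the second variable, because $2\alpha_k+\alpha_{k+1}\le3(\alpha_k-\alpha_{k+1})$.

These functions depend continuously on $\varepsilon$, in the uniform norm, and $\varepsilon$ ranges over a compact product space. Hence
$$\Omega_\nu=\{(0,p,\alpha,\gamma_\varepsilon(p,\alpha)):p,\alpha\in\mathbb R,\ \varepsilon\in\{\pm1\}^{\mathbb N}\}$$
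is closed.

The set $S(p)$ consists of the points $(0,\sum_i\varepsilon_i\alpha_i)$. Put $\bar x=(0,\sum_i\alpha_i)$ and $u_l=\bar x+(v_l,0)$. We have
$$\bar G^{-1}(y)=\{(y_1,\ y_4+\gamma_\varepsilon(-y_2,-y_3)):\varepsilon\in\{\pm1\}^{\mathbb N}\},$$
and (a) follows.

To prove (b), number the iterates from $u_l$ by $k\ge l$. Let $\Sigma_k$ be the set of sums $\sum_{i<k}\varepsilon_i\alpha_i$. Linearizing $f$ gives
$$A(p,(v_k,z))=\{v_{k+1}\}\times(\Sigma_{k+1}+\psi_{k+1}(p)).$$
Thus $x_k=(v_k,c_k+\psi_k(p))$ with $c_k\in\Sigma_k$ for $k>l$.

The two candidates $c_{k+1}=c_k\pm\alpha_k$ require steps of length
$$\alpha_k\mp\psi_k(p)+o(\alpha_k),$$
uniformly in $p$ and in the run. By (7), every other candidate requires a step of length at least $\alpha_{k-1}-3\alpha_k$. By (6) and the condition on $\eta$, there is $k_0$, independent of $p$ and of the run, with the following property. For $k\ge k_0$ only the first two candidates can be admissible, and only the nearer one is admissible when $|\psi_k(p)|=\nu\alpha_k$.

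Consequently $s(p)=(0,\sum_k\varepsilon_k(p)\alpha_k)$, where
$$\varepsilon_k(p)=\pm1\quad\text{whenever }k\ge k_0\text{ and }\psi_k(p)=\pm\nu\alpha_k.\tag{8}$$
By (7), each digit is a continuous function of $s(p)$, so it is measurable in $p$.

Enlarge $k_0$ so that $24\alpha_{k_0}\le|I|$. Fix $k\ge k_0$ with $\lambda:=\nu\alpha_k\ge h$. The interval $I$ contains at least $|I|/(12\lambda)$ blocks $[6j\lambda,(6j+6)\lambda)$.

In such a block, take $p\in[6j\lambda,6j\lambda+h)$. By (8), the progression $p,p+h,\dots$ starts with $\varepsilon_k=1$, and it meets $[(6j+3)\lambda,(6j+4)\lambda]$, where $\varepsilon_k=-1$. So the digit changes between two consecutive terms inside the block. Integrating over the initial point, we find that each block contributes measure at least $h$ to
$$\{p\in I\cap(I-h):\varepsilon_k(p)\ne\varepsilon_k(p+h)\}.$$

Summing over $k$ by means of (7) gives
$$\omega_I(s,h)\ge\frac{h|I|}{12\nu}\,\#\{k\ge k_0:\nu\alpha_k\ge h\}.$$
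By (6), the last factor is at least $\log_3\log(1/h)-O(1)$. Since $12\log3<14$, this proves (b). ∎

**Corollary 12** *The order of (5) is optimal both as $h\downarrow0$ and as $\eta\downarrow1$. Moreover, for the single problem with $\nu=1$ and for every $\eta\ge1$, every implicit function computed by Algorithm 1 from a fixed $u_l$ has infinite variation on every nondegenerate interval.*

**Proof:** For the first assertion take $\nu=\eta-1$ and $q(t)=(\delta_0t,u_l)$, with $l$ large. For every measurable choice of limits, Theorem 11 gives a lower limit of at least $\delta_0/(14(\eta-1))$, and $\delta_0$ is independent of $\eta$. For the second assertion, every $\eta$ is allowed when $\nu=1$. A function of bounded variation is measurable and has mean modulus $O(h)$, which Theorem 11(b) excludes. ∎

We turn to convex graphs. We will spend part of the tolerance of the first step on moving into the relative interior of the graph. After that, the method sees only a smooth equation. Inward perturbations of Newton steps for inequalities were used in [9] to obtain finite termination.

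Let $X=\mathbb R^n$ be Euclidean and let $\operatorname{gph}F$ be convex. Then $\mathcal C=\operatorname{gph}\bar G$ is convex and contains the origin. Let $M$ be its linear span, and put $M_r=M\cap\mathbb B_r$. Let $X_0$ be the span of $\bar G^{-1}(0)$, and let $\Pi$ be the orthogonal projection onto $X_0^\perp$.

**Lemma 13** *There is a linear map $T:Y\to X_0^\perp$ with $\|T\|\le L$ such that $M=\{(x,y):\Pi x=Ty\}$. There are also $\hat x\in X_0\cap\mathbb B_1$ and $\beta>0$ with $(\hat x,0)+M_{2\beta}\subset\mathcal C$.*

**Proof:** By Assumption 3, each $y\in\mathbb B_a$ admits $(x,y)\in\mathcal C$ with $\|x\|\le L\|y\|$.

Suppose that $(x,0)\in M$. Since $\mathcal C$ is convex and contains $0$, we can write $x=t(x'-x'')$ with $t>0$, $(x',y),(x'',y)\in\mathcal C$ and $\|y\|\le a$. Averaging both pairs with a pair $(x''',-y)\in\mathcal C$ shows that $x\in X_0$. Hence the rule $Ty=\Pi x$ for $(x,y)\in M$ defines a linear map on $Y$ of norm at most $L$. The description of $M$ follows, since $X_0\times\{0\}\subset M$.

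Choose $\hat x\in\mathbb B_1$ with $2\hat x$ in the relative interior of $\bar G^{-1}(0)$. For small $(x,y)\in M$, choose $(x',2y)\in\mathcal C$ with $\|x'\|\le2L\|y\|$. Then $2x-x'$ is a small element of $X_0$, and
$$(\hat x+x,y)=\tfrac12(2\hat x+2x-x',0)+\tfrac12(x',2y)\in\mathcal C.\qquad∎$$

**Theorem 14** *Let Assumption 3 hold, let $X=\mathbb R^n$ be Euclidean, let $\operatorname{gph}F$ be convex, and let $1<\eta\le2$. There are $\delta>0$ and $\eta$-sequences $\xi(q)$ for $q\in\mathbb B_\delta(\bar p)\times\mathbb B_\delta(\bar x)$ such that*
$$\|\xi(q)-\xi(q')\|_\infty\le\frac{C}{\sqrt{\eta-1}}\,\|q-q'\|.\tag{9}$$
*Their limits satisfy the same estimate, and every step after the first has least norm. The constant $C$ depends only on $n$ and $L$, while $\delta$ may depend on $\eta$ and on the problem.*

**Proof:** We take $\delta\le\delta_0$, and $C$ denotes constants depending only on $n$ and $L$. Put
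$$g(p,x)=\Pi x+T\varphi(p,x),\qquad J=D_xg,\qquad\Lambda_{p,z}(w)=(w,-Z_{p,z}(w)).$$
The map $\Lambda_{p,z}$ is affine. Therefore $A(p,z)=\Lambda_{p,z}^{-1}(\mathcal C)$ is a convex subset of
$$H(p,z):=\Lambda_{p,z}^{-1}(M)=\{w:g(p,z)+J(p,z)(w-z)=0\}.$$

On $\mathbb B_b\times\mathbb B_b$ we have $\|J-\Pi\|\le2L^2b\le\frac16$. So $J$ maps onto $X_0^\perp$, and its right inverse $J^\dagger=J^*(JJ^*)^{-1}$ is bounded by $C$ and $C$-Lipschitz. If $X_0^\perp=\{0\}$, we read $J^\dagger=0$. The projection of a point $v$ onto $H(p,z)$ is
$$v-J^\dagger(p,z)\big[g(p,z)+J(p,z)(v-z)\big].\tag{10}$$

*A nearly shortest first step.* Following the parametrization technique of [2, Chapter 9], let $w(q)$ be the Steiner point of
$$W(q)=A(q)\cap\mathbb B_{(1+\theta)\rho(q)}(u).$$
To estimate the Lipschitz constant of $W$, let $v\in W(q)$, $\tau=\|q-q'\|$ and $\rho'=\rho(q')$. Lemma 4 gives $v'\in A(q')$ with
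$$\|v'-v\|\le2K\tau,\qquad\Delta:=\|v'-u'\|-(1+\theta)\rho'\le8K\tau.$$

If $\Delta\le0$, then $v'\in W(q')$. Otherwise, let $v^*$ be the projection of $u'$ onto $A(q')$. By convexity,
$$v''=v'+\frac{\Delta}{\theta\rho'+\Delta}(v^*-v')\in W(q').$$
The projection inequality gives
$$\|v'-v^*\|^2\le\|v'-u'\|^2-\rho'^2=(\theta\rho'+\Delta)\big((2+\theta)\rho'+\Delta\big).$$
Hence $\|v''-v'\|\le\Delta\sqrt{3/\theta}$. By symmetry and Lemma 7, $w$ is $C\theta^{-1/2}$-Lipschitz.

*Moving inward.* Let $c(q)$ be the projection of $\hat x$ onto $H(q)$. By (10), $c$ is $C$-Lipschitz, and $\Lambda_q(c(q))\to(\hat x,0)$ as $q\to0$. For small $\delta$, Lemma 13 therefore gives
$$\|c(q)-u\|\le2,\qquad\Lambda_q(c(q))+M_\beta\subset\mathcal C.$$
With $\rho_0=\rho(q)$, define
$$\mu=\theta\rho_0/2,\qquad x_1=(1-\mu)w(q)+\mu c(q).$$
Then $\|x_1-u\|\le(1+\theta)\rho_0+2\mu=\eta\rho_0$, and $x_1$ is $C\theta^{-1/2}$-Lipschitz in $q$. By convexity,
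$$\Lambda_q(x_1)+M_{\mu\beta}\subset\mathcal C.\tag{11}$$
In particular, the first step is admissible.

*The later steps.* For $k\ge1$, let $x_{k+1}$ be the projection of $x_k$ onto $H(p,x_k)$. Suppose inductively that $x_0,\dots,x_k$ is an $\eta$-sequence. Since $A\subset H$, we have $\|x_{j+1}-x_j\|\le\rho_j$ for $1\le j\le k$. By (3), $x_{k+1}\in\mathbb B_b$ and
$$\|x_{k+1}-x_1\|\le2\rho_1\le8K\rho_0^2.$$

By Taylor's formula, $Z_{p,x_k}(x_{k+1})$ and $Z_{p,u}(x_1)$ lie within $C\rho_0^2$ of $\varphi(p,x_{k+1})$ and $\varphi(p,x_1)$, respectively. Hence
$$\Lambda_{p,x_k}(x_{k+1})-\Lambda_q(x_1)\in M_{C\rho_0^2},$$
with $C$ independent of $k$. Take $\delta$ so small that $C\rho_0\le\theta\beta/2$. Then (11) shows that $x_{k+1}\in A(p,x_k)$. It is the nearest point of that set to $x_k$, which completes the induction.

*The Lipschitz estimate.* For two data $q,q'$, put
$$e_k=\max\{\|p-p'\|,\ \|x_j-x'_j\|:j\le k\}.$$
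The steps $d_k=x_{k+1}-x_k$ and $d_k'$ have norm at most $2^{-k}$. For $k\ge1$, the inclusion $x_k\in H(p,x_{k-1})$ gives
$$g(p,x_k)=\int_0^1\big[J(p,x_{k-1}+td_{k-1})-J(p,x_{k-1})\big]d_{k-1}\,dt.$$
The bracket has norm at most $C2^{-k}$ and differs from its primed version by at most $Ce_k$. Also $\|d_{k-1}-d'_{k-1}\|\le2e_k$. Therefore
$$\|g(p,x_k)\|\le C2^{-k},\qquad\|g(p,x_k)-g(p',x_k')\|\le C2^{-k}e_k.$$

Since $d_k=-J^\dagger(p,x_k)g(p,x_k)$, we obtain $e_{k+1}\le(1+C2^{-k})e_k$. The product of these factors converges, and $e_1\le C\theta^{-1/2}\|q-q'\|$. This proves (9). ∎

**Example 15** The factor $(\eta-1)^{-1/2}$ in (9) has optimal order. For $0<\nu\le1$, let $F\equiv\mathbb R_+^2$ and
$$f(p,(v,z))=(\nu v-p-z,\ p-\nu v-z).$$
Then $S(p)=\{(v,z):z\ge|\nu v-p|\}$. Assumption 3 holds at the origin uniformly in $\nu$, because a change of the right-hand side can be absorbed by increasing $z$. Since $f$ is affine in $x$, the method stops after one step.

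Take $u=(0,-t)$ and $p=\pm t\nu^2$, with $t>0$ arbitrarily small. The nearest solution is the vertex $(\pm t\nu,0)$, at distance at most $\sqrt2\,t$. By the projection inequality, every admissible point lies within $\sqrt{2(\eta^2-1)}\,t$ of that vertex.

For $1<\eta\le26/25$, choose $\nu=5\sqrt{\eta-1}$. The last bound is then below $t\nu/2$, so the two limits are at least $t\nu$ apart. Every Lipschitz constant is therefore at least
$$\frac1{2\nu}=\frac1{10\sqrt{\eta-1}}.$$

If we instead regard $\nu$ as a second parameter near $0$, the same pairs show that the limit is not locally Lipschitz when $\eta=1$. This behavior of projections onto moving polyhedra goes back to Robinson [12].

## 4 Concluding Remarks

Under Assumption 3 and for $1<\eta\le2$, we have determined the worst-case order of the best mean modulus that the extended Newton-type method can achieve along a path of data. It is $(\eta-1)^{-1}h\log\log(1/h)$. The double logarithm counts the Newton steps longer than $h$, each of which can force variation of order $(\eta-1)^{-1}$. The choices in Theorem 10 depend on the path.

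For convex graphs and unknowns in Euclidean $\mathbb R^n$, a rule depending only on $(p,u)$ gives a locally Lipschitz implicit function, with a constant of optimal order $(\eta-1)^{-1/2}$. We do not know whether convexity gives Lipschitz dependence along paths when $X$ is infinite-dimensional.
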